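\documentclass{article}
\usepackage{times}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Short Proofs of the Error Bounds for Random Projection\\ Gaussian Process Regression, with a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gaussian process regression becomes cheaper when the covariance matrix is replaced by a rank $m$ approximation built from $r$ random vectors. Banerjee, Dunson and Tokdar state that $r=\lfloor m/\epsilon\rfloor$ vectors give an error within a factor $1+\epsilon$ of the optimum, with probability at least $1/2$. We show that this is false as printed, for two separate reasons: the algorithm reduces the rank too early, and $\epsilon$ cannot be close to one. We move the rank reduction to the last step and prove the bound with the stated rank, sketch size, error factor and probability. For Gaussian vectors the only added condition is $r\ge 2m+3$. The proof applies two scalar inequalities to a Rayleigh quotient. It needs none of the intermediate matrix approximations of the existing analysis, and it halves that analysis's bound on the excess squared error. The companion bound on the Kullback--Leibler divergence holds as printed, and follows from one application of Jensen's inequality.\\
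Some Keywords: Gaussian Processes; Kullback--Leibler Divergence; Nystr\"om Approximation; Random Projections; Rayleigh Quotient
\end{abstract}

\section{Introduction}
Gaussian process regression estimates a function $f$ from observations
\[
y_i=f(x_i)+e_i,\qquad i=1,\ldots,n,
\]
where the errors $e_i$ are independent $\mathbb{N}(0,\sigma^2)$ and $f$ has a centred Gaussian process prior. Let $K$ be the covariance matrix of $f(X)=\{f(x_1),\ldots,f(x_n)\}^T$, assumed positive definite. Exact inference by standard factorizations takes $O(n^3)$ operations, so $K$ is often replaced by a matrix of rank $m<n$. The best such matrix, $K_m$, keeps the $m$ leading terms of the spectral decomposition, but it too is expensive to compute.

\citet{BDT} compute a substitute $K_{tr}$ from the product $K\Omega$, where $\Omega$ is a random $n\times r$ matrix. Their main result, Theorem 1 of the arXiv version to which we refer throughout, asserts that
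\begin{equation}\label{claim}
\pr\{\|K-K_{tr}\|_F\le(1+\epsilon)\|K-K_m\|_F\}\ge\tfrac12
\end{equation}
for $0<\epsilon\le1$ and $r=\lfloor m/\epsilon\rfloor$. They leave the first norm unlabelled. We take the Frobenius norm, which gives the stronger statement. Their Theorem 2 converts an error in $K$ into an error in the marginal distribution of the data.

Their argument for \eqref{claim} appeals to Theorem 14 of \citet{S06}, after identifying the range of $K\Omega$ both with its leading $m$ dimensional singular subspace and with the range of $K^2\Omega$. Neither identification holds in general. Bounds for related Nystr\"om approximations have since been given by \citet{GM13}, \citet{TY17} and \citet{PK22}.

The shortest route we know to a valid bound of this type, in the Frobenius norm and with rank $m$, has three stages. One first bounds the error of the best rank $m$ approximation whose columns lie in the range of $K\Omega$ \citep{BDM14}. One then transfers this bound to the truncated Nystr\"om approximation, by comparing one-sided and two-sided projections of $K$ \citep[Theorem 3.2 and Lemmas 3.3--3.4]{PMM23}. Finally one takes a Gaussian expectation \citep[Theorem 10.5]{HMT11}. The resulting mean squared error is at most $1+m/(r-m-1)$ times the optimum. At $r=\lfloor m/\epsilon\rfloor$ this is too large, for every $\epsilon$, to give \eqref{claim} by Markov's inequality. \citet{EW26} show that for the projection of $K$ onto the range of $K\Omega$ this factor cannot be lowered uniformly in $n$.

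In this article we replace the first two stages by one calculation with a Rayleigh quotient. It gives the factor $1+m/\{2(r-m-1)\}$, which is enough for \eqref{claim}. We do not prove the printed statement, because it is false. We prove it after two corrections, and give counterexamples showing that neither correction suffices alone. The new step is the eigenvalue comparison that follows from \eqref{head} and \eqref{tail} below. The partition of $\Omega$ and the Gaussian expectation are those of \citet{HMT11}, and the passage from eigenvalues to Frobenius error is used by \citet{PMM23}. \citet{NT26} apply the max-min principle in the same coordinates, to bound Nystr\"om eigenvalues in terms of a principal angle.

\section{Random Projection Approximation}
\subsection{The approximating process}
For a fixed matrix $\Phi$ with $n$ columns and full row rank, the random projection method replaces $f$ by $g(\cdot)=E\{f(\cdot)\mid\Phi f(X)\}$. If $\Phi K\Phi^T=BB^T$ is a Cholesky factorization, then $g(X)$ has covariance matrix
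\begin{equation}\label{nys}
Q=K\Phi^T(\Phi K\Phi^T)^{-1}\Phi K=CC^T,\qquad C=K\Phi^T(B^T)^{-1}.
\end{equation}
This is the Nystr\"om approximation to $K$ determined by $\Phi$.

\subsection{Two standard properties}
(1) Ordering: The matrix $K-Q$ is the covariance matrix of $f(X)-g(X)$. Hence $0\preceq Q\preceq K$ in the positive semidefinite order.

\medskip\noindent
(2) Eigenvalues: The nonzero eigenvalues $\mu_1\ge\mu_2\ge\cdots$ of $Q$ are the eigenvalues of $C^TC$. If $z=\Phi^Ta$, then $C(B^Ta)=Kz$ and $\|B^Ta\|^2=z^TKz$. The Courant--Fischer principle for $C^TC$ therefore reads
\begin{equation}\label{cf}
\mu_i=\max_{S}\ \min_{0\ne z\in S}\frac{z^TK^2z}{z^TKz},
\end{equation}
where $S$ runs over the $i$ dimensional subspaces of the range of $\Phi^T$.

\section{Matrix Approximations \& Error Bounds}
\subsection{Reduced rank approximation}
The \emph{original algorithm}, Algorithm 1 of \citet{BDT}, takes the rows of $\Phi$ to be the $m$ leading left singular vectors of $K\Omega$ and returns $K_{tr}=Q$. Algorithm \ref{alg} below postpones the reduction to rank $m$. In both algorithms, singular vectors with singular value zero are discarded, even if fewer than $m$ remain.

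\begin{algorithm}
\caption{Nystr\"om approximation of rank $m$, truncated last}\label{alg}
\textit{The input is a positive definite $n\times n$ matrix $K$ and an $n\times r$ matrix $\Omega$.}\\
1. Let the rows of $\Phi$ be an orthonormal basis of the range of $K\Omega$.\\
2. Compute $B$ and $C$ as in \eqref{nys}.\\
3. Let the columns of $V_m$ be the $m$ leading right singular vectors of $C$.\\
4. Return $K_{tr}=(CV_m)(CV_m)^T$, the best rank $m$ approximation to $Q$.
\end{algorithm}

The two algorithms coincide when $r=m$, and both take $O(n^2r)$ operations. The new output is still a random projection approximation of rank $m$: the matrix $\Psi=V_m^TB^{-1}\Phi$ satisfies $\Psi K\Psi^T=I$ and $K\Psi^T=CV_m$, so putting $\Psi$ for $\Phi$ in \eqref{nys} gives $K_{tr}$.

Our main result covers the three distributions of $\Omega$ named by \citet{BDT}. All proofs are in the Appendix.

\begin{theorem}\label{th1}
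Let $0<\epsilon\le1$ and $r\ge\lfloor m/\epsilon\rfloor$, and let $K_{tr}$ be the output of Algorithm \ref{alg}. Then \eqref{claim} holds for every positive definite $K$ in each of the following cases.
\begin{itemize}
\item[(a)] $\Omega$ has independent $\mathbb{N}(0,1)$ entries, or independent columns uniform on the unit sphere, and $r\ge2m+3$. In this case we also have
\begin{equation}\label{mean}
E\|K-K_{tr}\|_F^2\le\Big\{1+\frac{m}{2(r-m-1)}\Big\}\|K-K_m\|_F^2 .
\end{equation}
\item[(b)] $\Omega$ has independent uniform $\pm1$ entries and $r\ge c_0m$, where $c_0$ is an absolute constant.
\end{itemize}
\end{theorem}

Rescaling $\Omega$ has no effect on the output. In case (a), the original choice $r=\lfloor m/\epsilon\rfloor$ is valid whenever $\epsilon\le m/(2m+3)$, and so for every $m$ when $\epsilon\le1/5$. For larger $\epsilon$, $2m+3$ columns suffice. The proof of (a) uses no outside result on random embeddings. For (b) we quote the standard bound on the smallest singular value of a sub-Gaussian matrix. This is the lower half of the Johnson--Lindenstrauss property that the original algorithm assumes of its input.

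The second theorem of \citet{BDT} needs no correction. For a given $\Phi$, let $\pi_{full}=\mathbb{N}(0,K+\sigma^2I)$ and $\pi_{RP}=\mathbb{N}(0,Q+\sigma^2I)$ be the marginal distributions of the data under $f$ and $g$.

\begin{theorem}\label{th2}
If $\|K-Q\|_F\le\epsilon$, then
\[
KL(\pi_{full},\pi_{RP})\le\frac{\tr(K-Q)}{2\sigma^2}\le\frac{\sqrt n\,\epsilon}{2\sigma^2}\le\Big\{n+\Big(\frac n\sigma\Big)^2\Big\}\epsilon .
\]
\end{theorem}

The last expression is the original bound. The trace bound is known: \citet[proof of Lemma 2]{BRW19} derive it from the formula for the divergence between two multivariate normal distributions. Our proof uses no determinants or matrix inverses. It conditions on the latent function, as \citet{SAP22} do in their analysis of approximate sampling, and uses the fact that $f$ and $g$ are already defined on the same probability space.

\subsection{Counterexamples to the original statement}
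Matrices with two distinct eigenvalues, which are also the hard cases in \citet{EW26}, show why the corrections are needed.

\begin{theorem}\label{th3}
Let $0<\epsilon\le1$ and $r=\lfloor m/\epsilon\rfloor$, and write $P(K)$ for the probability in \eqref{claim}.
\begin{itemize}
\item[(a)] Let $\epsilon=1$ and $n=m+1$. For every distribution of $\Omega$ there is a $K$ with $P(K)\le28/n$ under both algorithms.
\item[(b)] Let $p=r-m$ and $n=m+2p+1$. For every distribution of $\Omega$ there is a $K$ with $P(K)\le648(2p+1)/n$ under both algorithms.
\item[(c)] Let $\epsilon\le1/8$ and $n=m+1$. For Gaussian $\Omega$ there is a $K$ with $P(K)\le1/3+4\sqrt{m\epsilon}$ under the original algorithm.
\end{itemize}
Parts (a) and (c) also hold when $K-K_{tr}$ is measured in the spectral norm.
\end{theorem}

By (a), the printed theorem fails at $m=r=56$, $n=57$, where the order of truncation plays no role. By (b), it fails for every $\epsilon\ge3000/3001$ once $m$ is large, so $\epsilon$ must be bounded away from one. By (c), restricting $\epsilon$ does not save the original algorithm, which fails for every $m$ when $\epsilon<1/(576m)$.

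\section{Concluding Remarks}
We have not determined the largest $\epsilon$ for which Algorithm \ref{alg} satisfies \eqref{claim} with $r=\lfloor m/\epsilon\rfloor$, and the thresholds in Theorem \ref{th1} are not claimed to be optimal. If the early truncation is to be kept, the known guarantees for the leading singular vectors of $K\Omega$ use $r$ of order $m/\epsilon^2$ \citep{CE15,MM20}. Our counterexamples concern the worst case and do not bear on the numerical findings of \citet{BDT}.

\section*{Appendix}
\subsection*{Proof of Theorem 1}
Work in an orthonormal eigenbasis of $K$. Then $K=\diag(D_1,D_2)$ has diagonal entries $d_1\ge\cdots\ge d_n>0$, where $D_1$ is $m\times m$. Put $\tau=\|D_2\|_F=\|K-K_m\|_F$. Split $\Omega$ into its first $m$ rows $\Omega_1$ and its remaining rows $\Omega_2$. When $\Omega_1$ has rank $m$, define
\[
Z=\Omega_2\Omega_1^T(\Omega_1\Omega_1^T)^{-1},\qquad H=D_1^2-\tfrac12Z^TD_2^2Z .
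\]
We show that $\mu_i^2$ is at least the $i$th largest eigenvalue $\lambda_i(H)$.

Take a unit vector $c\in\mathbb{R}^m$. The vector $w=(c^T,(Zc)^T)^T$ equals $\Omega\Omega_1^T(\Omega_1\Omega_1^T)^{-1}c$, so $z=Kw$ lies in the range of $\Phi^T$. Its quotient $t=z^TK^2z/z^TKz$ is positive and satisfies $\sum_jd_j^3(d_j-t)w_j^2=0$. For every $d>0$,
\begin{align}
2d^3(d-t)&\ge t^2(d^2-t^2),\label{head}\\
2d^3(d-t)&\ge-\tfrac12t^2d^2,\label{tail}
\end{align}
because the differences are $(d-t)^2(2d^2+2dt+t^2)$ and $d^2(2d-t)^2/2$. Using \eqref{head} for $j\le m$ and \eqref{tail} for $j>m$ gives
\[
0=\sum_j2d_j^3(d_j-t)w_j^2\ge t^2(c^THc-t^2),
\]
so $t^2\ge c^THc$. As $c$ ranges over the span of $i$ leading eigenvectors of $H$, the vector $z$ ranges over an $i$ dimensional subspace. Hence \eqref{cf} gives $\mu_i^2\ge\lambda_i(H)$ for $i\le m$, and summing gives $\|K_{tr}\|_F^2\ge\tr H$. Since $0\preceq K_{tr}\preceq Q\preceq K$, we have $\tr\{K_{tr}(K-K_{tr})\}\ge0$. Therefore
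\begin{equation}\label{det}
\|K-K_{tr}\|_F^2\le\|K\|_F^2-\|K_{tr}\|_F^2\le\|K\|_F^2-\tr H=\tau^2+\tfrac12\|D_2Z\|_F^2 .
\end{equation}
In particular, the event in \eqref{claim} occurs whenever $\|D_2Z\|_F^2\le4\epsilon\tau^2$.

\medskip\noindent
(a) Normalizing the columns of a Gaussian matrix makes them uniform on the sphere and preserves their span, so it suffices to treat Gaussian $\Omega$. Then $\Omega_1$ and $\Omega_2$ are independent standard Gaussian matrices, and $\Omega_1$ has rank $m$ almost surely. Given $\Omega_1$, each row of $Z$ has mean squared length $\tr\{(\Omega_1\Omega_1^T)^{-1}\}$. The $i$th diagonal entry of $(\Omega_1\Omega_1^T)^{-1}$ is the reciprocal of the squared distance from row $i$ of $\Omega_1$ to the span of the other rows. This squared distance is $\chi^2_{r-m+1}$, whose reciprocal has mean $1/(r-m-1)$. Thus
\[
E\|D_2Z\|_F^2=\frac{m\tau^2}{r-m-1},
\]
which with \eqref{det} proves \eqref{mean}. The conditions on $r$ give $r-m-1\ge(r+1)/2>m/(2\epsilon)$, so this mean is below $2\epsilon\tau^2$. Markov's inequality now gives \eqref{claim}.

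\medskip\noindent
(b) We use Theorem 5.39 of \citet{V12}: if an $r\times m$ matrix has independent isotropic sub-Gaussian rows, then for $s\ge0$ its smallest singular value is at least $\sqrt r-c_1\sqrt m-s$ with probability at least $1-2e^{-c_2s^2}$, where $c_1,c_2>0$ depend only on the sub-Gaussian norm of the rows. By Hoeffding's inequality this applies to $\Omega_1^T$ with absolute constants. So for a large enough $c_0\ge5$, the event $\Omega_1\Omega_1^T\succeq0.9rI$ has probability at least $0.9$. On this event,
\[
\|D_2Z\|_F^2\le\|D_2\Omega_2\Omega_1^T\|_F^2/(0.81r^2).
\]
Each entry of $\Omega_2\Omega_1^T$ is a sum of $r$ independent copies of $(u^T\omega)(v^T\omega)$, where $u,v$ are orthonormal and $\omega$ is a vector of random signs. Each copy has mean zero and variance $1-2\sum_ku_k^2v_k^2\le1$. Hence $E\|D_2\Omega_2\Omega_1^T\|_F^2\le rm\tau^2$. Since $m/\epsilon<r+1\le1.2r$, Markov's inequality bounds the probability of failure by $0.1+m/(3.24\,r\epsilon)<1/2$. \qed

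\subsection*{Proof of Theorem 2}
Write $f,g$ for $f(X),g(X)$, and let $\varphi$ be the $\mathbb{N}(0,\sigma^2I)$ density. The two marginal densities are $E\varphi(y-f)$ and $E\varphi(y-g)$. The function $(a,b)\mapsto a\log(a/b)$ is convex, so Jensen's inequality and property (1) give
\[
KL(\pi_{full},\pi_{RP})\le E\int\varphi(y-f)\log\frac{\varphi(y-f)}{\varphi(y-g)}\,dy=\frac{E\|f-g\|^2}{2\sigma^2}=\frac{\tr(K-Q)}{2\sigma^2}.
\]
By the Cauchy--Schwarz inequality, $\tr(K-Q)\le\sqrt n\,\|K-Q\|_F$. \qed

\subsection*{Proof of Theorem 3}
Suppose $\Phi w=0$ with $w\ne0$, and put $v=K^{-1}w$. Then $Qv=0$, so $K_{tr}v=0$ under either algorithm. The positive semidefinite matrix $R=K-K_{tr}$ thus satisfies
\begin{equation}\label{low}
Rv=w,\qquad\|R\|_F\ge\|R\|_2\ge\frac{v^TR^2v}{v^TRv}=\frac{w^Tw}{w^TK^{-1}w}.
\end{equation}
The rows of $\Phi$ lie in the range of $K\Omega$, so we may take $w=K^{-1}h$ for any nonzero $h$ with $\Omega^Th=0$.

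\medskip\noindent
(a) Choose such a unit vector $h$ as a measurable function of $\Omega$. Some coordinate $j$ has $Eh_j^2\le1/n$. Let $K$ be diagonal with entry $1$ in position $j$ and $3$ elsewhere, so that $\|K-K_m\|_F=1$. By \eqref{low},
\[
\|R\|_2\ge\frac{3(1+8h_j^2)}{1+26h_j^2},
\]
which exceeds $2$ unless $h_j^2\ge1/28$. Markov's inequality gives $P(K)\le28/n$.

\medskip\noindent
(b) Since $n-r=p+1$, we can choose orthonormal $h_1,\ldots,h_{p+1}$ with $\Omega^Th_i=0$. By averaging, there is a fixed projection $\Pi$ onto $2p+1$ coordinates such that the numbers $s_i=\|\Pi h_i\|^2$ satisfy $E\sum_is_i\le(2p+1)(p+1)/n$. Let $K=3I-2\Pi$, so that $\|K-K_m\|_F^2=2p+1$. Rotating the $h_i$ within their span leaves $\sum_is_i$ unchanged, so we may assume $h_i^T\Pi h_k=0$ for $i\ne k$. The vectors $K^{-2}h_i$ are then orthogonal, and the identity in \eqref{low} gives
\[
\|R\|_F^2\ge\sum_i\frac{\|K^{-1}h_i\|^2}{\|K^{-2}h_i\|^2}=\sum_i\frac{9(1+8s_i)}{1+80s_i}\ge9(p+1)-648\sum_is_i .
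\]
The event in \eqref{claim} forces $\|R\|_F^2\le4(2p+1)\le8(p+1)$, and hence $\sum_is_i\ge(p+1)/648$. Markov's inequality gives the bound.

\medskip\noindent
(c) Put $a=4\epsilon\le1/2$, $L=1/(1-a)$ and $K=\diag(L,\ldots,L,1)$, so that $\|K-K_m\|_F=1$. Let $w$ be the last left singular vector of $K\Omega$. The original algorithm has $\Phi w=0$, so \eqref{low} gives
\[
\|R\|_2\ge\{1-a(1-w_n^2)\}^{-1}\ge1+4\epsilon(1-w_n^2).
\]
The event in \eqref{claim} therefore forces $w_n^2\ge3/4$, and hence $w_n^2\ge3w_1^2$. If $K\Omega$ were replaced by $L\Omega$, then $w$ would be uniform on the sphere up to sign, and this last event would have probability $1/3$. The two Gaussian matrices differ only in the variance of their last row, so the divergence between their laws is
\[
r\,KL\{\mathbb{N}(0,1),\mathbb{N}(0,L^2)\}=r\{-\log(1-a)-a+a^2/2\}\le2ra^2 .
\]
By Pinsker's inequality, the probabilities of any event under the two laws differ by at most $a\sqrt r\le4\sqrt{m\epsilon}$. \qed

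\end{document}
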